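# Scale-Free Randomized Neural Networks for Partial Differential Equations in Unbounded Domains: Optimal Rates, Uniformly in Time

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Solutions on unbounded domains often have far fields that decay slowly or oscillate. We show that randomized neural networks can resolve such far fields at the optimal rate, using a sampling law that does not depend on the data. For the Schrödinger equation on $\mathbb R^d$ with a short-range analytic potential that has no bound states or threshold resonance, we add two Gaussian subnetworks of width $N$ with log-uniform weights. The far-field subnetwork carries the phase $e^{\mathrm i|x|^2/4t}$. One linear least-squares collocation problem, followed by an explicit continuation, gives with high probability an $L^2(\mathbb R^d)$ error $O(\exp(-cN^{1/(d+3)}))$, uniformly for $0\le t<\infty$. No linear trial space has a better exponent, and space–time tensor-product networks need $N\gtrsim T$ neurons to reach time $T$. For exterior elliptic problems with algebraically decaying solutions, the same law gives the optimal rate $\exp(-cN^{1/(d+1)})$.

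## 1 Introduction

The cost of solving a partial differential equation on an unbounded domain depends on its far field. An algebraically decaying solution must be followed to a distance that is a power of the inverse tolerance. A dispersive wave is harder still. At time $T$, a solution of the Schrödinger equation fills a region of diameter about $T$ and oscillates there on the unit scale, while its slow components continue to interact with the potential.

One group of classical methods restricts the computation to a bounded region. For the Schrödinger equation it includes transparent boundary conditions [2, 3], multiscale filters [4] and contour-deformed Fourier methods [5]. These advance by time stepping, and they usually assume localized data. A second group uses global bases [6] or expanding coordinates with the quadratic phase removed [7].

Randomized neural networks (RaNNs) freeze their hidden parameters and compute the output layer by linear least squares [8, 9]. On bounded domains they now have a convergence theory, including spectral rates [10, 11]. For algebraic tails in one variable, root-exponential rates are known when the exponentials or Gaussians are chosen for the target [12, 13].

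Wang, Dang, Wang and Guo [1] proposed RaNNs for unbounded domains, with separate near-field and far-field subnetworks. Their approximation theorem has no rate, and it controls the far field by moving the interface outward. Their error estimate assumes stability and does not cover their Schrödinger example. They leave open the choice of parameter ranges, the representation of oscillatory or slowly decaying far fields, and the time-dependent theory.

We address these questions with the following results.

- **The Schrödinger equation for all time (Theorem 4.2).** With $O(\log^{d+3}(1/\varepsilon))$ random neurons and polylogarithmically many point values of the data, the error is at most $\varepsilon$ in $L^\infty(0,\infty;L^2(\mathbb R^d))$. The potential may be large and the data may decay algebraically. We know of no earlier bound of this kind for any discretization.
- **An exact near–far splitting (Theorem 5.6).** On every dyadic region of space–time, the solution is a slowly varying function plus $e^{\mathrm i|x|^2/4t}$ times another, with derivative bounds of analytic type.
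- **Slowly decaying elliptic solutions (Theorem 3.1).** Here $O(\log^{d+1}(1/\varepsilon))$ neurons suffice, with no interface and no knowledge of the decay rate.
- **Sharpness (Section 6).** Both exponents are optimal. The space–time ansatz of [1] needs $N\gtrsim T$ neurons, whatever its activation, parameters and interfaces.

Several ingredients are classical. Geometric scales come from $hp$ methods [14] and multiscale Gaussian approximation [15], and random Gaussian widths are used in quantum chemistry [16]. Complex dilations go back to [17], and the field $x\cdot\nabla+2t\partial_t$ was used for Gevrey smoothing in [18]. Theorem 5.6 is an analytic counterpart of the principle of module regularity [19]. The determinant count in Lemma 5.2 is the elliptical potential argument of online learning [20]. Lemma 5.8 follows the approach of [21], and Lemma 5.9 uses the scaling field as in [22].

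Section 2 defines the sampling law. Sections 3 and 4 state the elliptic and time-dependent results, and Section 5 proves them. Section 6 contains the lower bounds, and Section 7 summarizes.

## 2 General Scale-Free RaNN Framework

### 2.1 Randomized Neural Trial Spaces

Divide the input $z=(z^{(1)},\dots,z^{(m)})\in\mathbb R^n$ into $m$ groups of variables. We use tensor-product Gaussian neurons with one weight per group:
$$
\phi(z)=\prod_{l=1}^m\exp\big(-|w_lz^{(l)}+b^{(l)}|^2\big).
$$

**Definition 2.1 (Scale-free network).** Put $L=N^{1/(n+m)}$. A scale-free network of width $N$ consists of $N$ neurons whose parameters are drawn independently according to
$$
\ln w_l\sim U(-L,L),\qquad b\sim U\big([-\sqrt L,\sqrt L]^n\big).
$$

For stationary problems, $z=x$ and $(n,m)=(d,1)$. For time-dependent problems, $z=(x,t)$ and $(n,m)=(d+1,2)$. Output coefficients are complex.

### 2.2 Data with Algebraic Decay

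Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and fix $A\ge1$. The class $\mathcal A^{a,a'}$ consists of the functions on $\mathbb R^d\times[0,\infty)$ with
$$
|\partial_x^\alpha\partial_t^kv|\le A^{|\alpha|+k+1}\alpha!\,k!\,\langle x\rangle^{-a-|\alpha|}\langle t\rangle^{-a'-k}\qquad\text{for all }\alpha,k.
$$
The class $\mathcal A^a$ is defined in the same way for functions of $x$ alone. Up to changes of constants, these bounds say that $v$ extends holomorphically to distance $c\langle x\rangle$ in $x$ and $c\langle t\rangle$ in $t$, with the same decay. For large $A$, the class $\mathcal A^a$ contains $e^{-|x|^2}$, $\langle x\rangle^{-a}$ and $\langle x\rangle^{-a}\cos\ln\langle x\rangle$.

Throughout, $0<\sigma\le1/2$ is fixed. The constants $c,C>0$ never depend on the discretization parameters $N,M,T$ or on the integers $p,q$ used below.

## 3 Scale-Free RaNN Least-Squares Method for Exterior Elliptic Problems

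Let $\Omega$ be $\mathbb R^d$ or an exterior domain with compact real-analytic boundary. Consider
$$
\mathcal Gu:=-\nabla\cdot(\beta\nabla u)+\gamma u=f\ \text{ in }\Omega,\qquad \mathcal Bu=g\ \text{ on }\partial\Omega, \tag{3.1}
$$
where $\mathcal B$ is the Dirichlet or the Neumann trace on each boundary component. Let $u_N$ minimize
$$
\|\mathcal Gv-f\|_{L^2(\Omega)}^2+\|\mathcal Bv-g\|_{L^2(\partial\Omega)}^2 \tag{3.2}
$$
over the span of one scale-free network.

**Theorem 3.1 (Slowly decaying far fields).** *Let $\beta,\gamma\in\mathcal A^0$ be real with positive infima, let $f\in\mathcal A^{d/2+\sigma}$, and let $g$ be real-analytic. Let $u\in H^2(\Omega)$ solve (3.1). With probability at least $1-Ce^{-cL}$,*
$$
\|u-u_N\|_{L^2(\Omega)}\le C\exp\big(-cN^{1/(d+1)}\big).
$$

## 4 Scale-Free RaNN Collocation Method for Fully Unbounded Time-Dependent Problems

We consider
$$
Pu:=\mathrm iu_t+\Delta u-Vu=f\ \text{ in }\mathbb R^d\times(0,\infty),\qquad u(\cdot,0)=g. \tag{4.1}
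$$

**Assumption 4.1.** We have $g\in\mathcal A^{d/2+\sigma}$, $f\in\mathcal A^{d/2+\sigma,1+\sigma}$ and $V=V_0(x)+V_1(x,t)$, with real $V_0\in\mathcal A^{2+\sigma}$ and real $V_1\in\mathcal A^{0,1+\sigma}$. Either $V_0=0$, or $d\ge3$ and, for some $c>0$,
$$
\int|\nabla v|^2+V_0|v|^2\ge c\int|\nabla v|^2\qquad(v\in H^1(\mathbb R^d)). \tag{4.2}
$$

Condition (4.2) excludes bound states and a zero-energy resonance. It holds for every $V_0\ge0$. The equation treated in [1] is the case $d=1$, $V=0$.

### 4.1 Near–Far Spatio-Temporal Decomposition

Put $\zeta=|x|^2/(4t)$. Draw two independent scale-free networks of width $N$, so that $L=N^{1/(d+3)}$. For $\mathbf c\in\mathbb C^{2N}$ set
$$
v_{\mathbf c}=\sum_{k=1}^Nc_k^{(1)}\phi_k^{(1)}+t\,e^{\mathrm i\zeta}\sum_{k=1}^Nc_k^{(2)}\phi_k^{(2)} .
$$
The subnetworks are added, so there are no interface equations. The factor $t$ keeps the residual bounded at $t=0$, since
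$$
P(te^{\mathrm i\zeta}\phi)=e^{\mathrm i\zeta}\big(tP\phi+\mathrm ix\cdot\nabla\phi+\mathrm i(1+\tfrac d2)\phi\big). \tag{4.3}
$$

### 4.2 Collocation Discretization

Fix $T\ge1$ and put $L'=(d+10)L$ and $\lambda=e^{-3L}$. Draw $M$ independent points $(x_k,t_k)$, each with uniform direction $x/|x|$ and, independently,
$$
\ln|x|\sim U(-L',L'),\qquad \ln t\sim U(-L',\ln T).
$$
Let $\pi_0(x)$ and $\pi(x,t)$ be the densities of $x$ and of $(x,t)$. Let $\hat{\mathbf c}$ minimize
$$
\widetilde{\mathcal L}(\mathbf c)=\frac1M\sum_{k=1}^M\left(\frac{|(Pv_{\mathbf c}-f)(x_k,t_k)|^2}{\pi(x_k,t_k)}+\frac{|v_{\mathbf c}(x_k,0)-g(x_k)|^2}{\pi_0(x_k)}\right)+\lambda|\mathbf c|^2 .
$$
Define $u_N=v_{\hat{\mathbf c}}$ for $t\le T$, and $u_N(t)=e^{\mathrm i(t-T)\Delta}u_N(T)$ for $t\ge T$. This continuation has a closed form, because $u_N(T)$ is a sum of $2N$ complex Gaussians.

**Theorem 4.2 (Convergence uniformly in time).** *Under Assumption 4.1 there are $c_0,C>0$, depending only on $d,\sigma,A,V_0$, with the following property. If $M\ge N^4$ and $1\le T\le e^{c_0L}$, then with probability at least $1-Ce^{-c_0L}$,*
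$$
\sup_{0\le t\le T}\|u(t)-u_N(t)\|_{L^2}\le Ce^{-c_0L},\qquad 
\sup_{t\ge T}\|u(t)-u_N(t)\|_{L^2}\le C\big(e^{-c_0L}+T^{-c_0}\big).
$$
*In particular, the choice $T=e^{c_0L}$ gives*
$$
\sup_{0\le t<\infty}\|u(t)-u_N(t)\|_{L^2(\mathbb R^d)}\le C\exp\big(-cN^{1/(d+3)}\big).
$$

## 5 Numerical Analysis

We may assume that $L$ is large, since otherwise the probability bounds hold trivially after $C$ is increased.

### 5.1 Approximation Error on Dyadic Blocks

Let $\mathcal X$ be the Hilbert space with norm $\|v\|_{\mathcal X}^2=\sum_{|\alpha|\le2}\|\langle z\rangle\partial^\alpha v\|_{L^2(\mathbb R^n)}^2$.

**Definition 5.1 (Block).** Let $p\ge8$ be an integer and $B\ge1$. A smooth function $U$ is a $(p,B)$-block if, for some $\mathbf j\in\{-p,\dots,p\}^m$, the function $\widetilde U(z)=U(2^{j_1}z^{(1)},\dots,2^{j_m}z^{(m)})$ is supported in $[-2,2]^n$ and satisfies
$$
|\partial^\alpha\widetilde U|\le B^pp^{|\alpha|}\qquad(|\alpha|\le p).
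$$

We use the following form of propagation of smallness [23]. Let $\Theta$ be a compact real box, $\mathcal O$ a complex neighborhood of it, and $c>0$. There are $C$ and $\tau\in(0,1)$ such that
$$
\sup_\Theta|F|\le C\,(\sup_E|F|)^\tau(\sup_{\mathcal O}|F|)^{1-\tau} \tag{5.1}
$$
for every bounded holomorphic $F$ on $\mathcal O$ and every $E\subset\Theta$ of measure at least $c$. By duality, (5.1) also holds for functions with values in a Hilbert space.

For an integer $q\ge1$ and $\theta=(a,y)\in\Theta:=[1,2]^m\times[-2,2]^n$, put
$$
\varphi_\theta=e^{-qQ_\theta},\qquad Q_\theta(z)=\sum_l|a_lz^{(l)}-y^{(l)}|^2 .
$$

**Lemma 5.2 (Random neurons at one scale).** *There is an integer $C_0=C_0(n)$ with the following property. Draw $K=C_0q^n$ independent parameters $\theta_k\in\Theta$ with $(\ln a,y)$ uniform. With probability at least $1-e^{-K/8}$, for every $\mu$ in the unit ball of $L^1([-2,2]^n)$ there is $\mathbf c$ with*
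$$
\Big\|\int\mu(y)e^{-q|\cdot-y|^2}\,\mathrm dy-\sum_kc_k\varphi_{\theta_k}\Big\|_{\mathcal X}\le e^{-2q},\qquad|\mathbf c|\le e^{C_0q}.
$$

**Proof.** Let $Q$ range over complex quadratic polynomials with bounded coefficients whose quadratic parts have real part at least $c|z|^2$. Then $e^{-qQ}\in\mathcal X$ depends holomorphically on $Q$ and has norm at most $e^{Cq}$. This applies to $\varphi_\theta$ on a fixed complex neighborhood of $\Theta$.

It also applies to $\exp(-4q|z|^2+\xi q(4|z|^2-Q_\theta))$ for $|\xi|\le5/4$ and $\theta\in\Theta$. Expand in $\xi$ and set $\xi=1$. By Cauchy's estimate, $\varphi_\theta$ lies within $e^{Cq}(4/5)^k$ of $e^{-4q|z|^2}$ times a polynomial of degree $2k$. Put $\delta=e^{-sq}$, with a constant $s\ge4$ chosen below. All the $\varphi_\theta$ then lie within $\delta^2$ of one subspace of dimension at most $C_sq^n$.

Let $S_k=\sum_{l\le k}\varphi_{\theta_l}\otimes\varphi_{\theta_l}$. Define Hilbert norms, decreasing in $k$, by
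$$
\|v\|_k^2=\min_{\mathbf c}\Big(\Big\|v-\sum_{l\le k}c_l\varphi_{\theta_l}\Big\|_{\mathcal X}^2+\delta^4|\mathbf c|^2\Big)=\big\langle(1+\delta^{-4}S_k)^{-1}v,v\big\rangle_{\mathcal X}.
$$
The rank-one update formula gives
$$
\det(1+\delta^{-4}S_K)=\prod_{k=1}^K\big(1+\delta^{-4}\|\varphi_{\theta_k}\|_{k-1}^2\big).
$$
The eigenvalues of $S_K$ are at most $Ke^{Cq}$, and those after the first $C_sq^n$ sum to at most $K\delta^4$. Hence the number $J$ of indices with $\|\varphi_{\theta_k}\|_{k-1}>\delta$ satisfies
$$
2sqJ\le C_sq^n\ln\big(1+K\delta^{-4}e^{Cq}\big)+K .
$$
If $C_0\ge2s$ is large enough in terms of $s$ and $n$, this forces $J<K/4$ for every sample.

Suppose that $\{\theta:\|\varphi_\theta\|_K>\delta\}$ has probability at least $1/2$ under the sampling law. By monotonicity, each index $k$ then had conditional probability at least $1/2$ of being counted in $J$. Thus $J$ falls short of the sum of these conditional probabilities by at least $K/4$. By the Azuma–Hoeffding inequality, this happens with probability at most $e^{-K/8}$.

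Otherwise $\|\varphi_\theta\|_K\le\delta$ on a set of Lebesgue measure at least $c$. Since $\|\cdot\|_K\le\|\cdot\|_{\mathcal X}$, (5.1) gives $\sup_\Theta\|\varphi_\theta\|_K\le e^{Cq}\delta^\tau$, with $C,\tau$ independent of $s$. Choose $s$ to make this at most $e^{-2q}$. The integral in the statement then has $\|\cdot\|_K$-norm at most $e^{-2q}$, which gives both bounds. ∎

**Theorem 5.3 (Approximation of all blocks).** *For each $B\ge1$ there is $c_B>0$ such that the following holds on an event of probability at least $1-Ce^{-cL}$ that depends only on the network. For every $(p,B)$-block $U$ with $p\le c_BL$ there is $\mathbf c$ with*
$$
\Big\|U-\sum_{k=1}^Nc_k\phi_k\Big\|_{\mathcal X}\le e^{-p},\qquad|\mathbf c|\le e^{L/2}.
$$

**Proof.** Let $q=\lfloor\eta L\rfloor$, with $\eta=\eta(n)\le1/(2C_0+2)$ small. For $|\mathbf j|_\infty\le q$, say that a neuron belongs to $\mathbf j$ if $w_l\in\sqrt q\,2^{-j_l}[1,2]$ for all $l$ and $b\in\sqrt q\,[-2,2]^n$. After the rescaling of Definition 5.1, such a neuron is a function $\varphi_\theta$ with the law of Lemma 5.2.

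The expected number of neurons belonging to $\mathbf j$ is
$$
N\Big(\frac{\ln2}{2L}\Big)^m\Big(\frac{4q}L\Big)^{n/2}\ge c\eta^{-n/2}q^n\ge2K
$$
for small $\eta$. So there are at least $K$ of them, except with probability $e^{-K/4}$. A union bound gives the conclusion of Lemma 5.2 for all $(2q+1)^m$ indices $\mathbf j$, with the stated probability.

Given a block, put $k=\lfloor p/2\rfloor-1\ge p/4$, $h=1/(4q)$ and $\mu=\sum_{l<k}(-h\Delta)^l\widetilde U/l!$. The Fourier transform shows that
$$
\widetilde U-e^{h\Delta}\mu=\int_0^h\frac{s^{k-1}}{(k-1)!}\,e^{s\Delta}(-\Delta)^k\widetilde U\,\mathrm ds .
$$
The operators $e^{s\Delta}$, $0\le s\le1$, are uniformly bounded on $\mathcal X$. For $enp\le q$ we obtain
$$
\|\widetilde U-e^{h\Delta}\mu\|_{\mathcal X}\le CB^pp^2(enp/q)^{p/4},\qquad\|\mu\|_{L^1}\le C(eB)^p .
$$
The function $\mu$ is supported in $[-2,2]^n$, and $e^{h\Delta}$ has kernel $(q/\pi)^{n/2}e^{-q|z|^2}$. Lemma 5.2 therefore approximates $e^{h\Delta}\mu$ with error $Cq^{n/2}(eB)^pe^{-2q}$ and coefficient norm $Cq^{n/2}(eB)^pe^{C_0q}$.

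Undoing the rescaling multiplies the errors by at most $2^{(3+n/2)p}$. Both claims follow once $p/q$ is small enough in terms of $B$ and $n$. ∎

To produce blocks we use cutoffs with $|\partial^\alpha\chi|\le(Cp)^{|\alpha|}$ for $|\alpha|\le p$. They exist between any fixed compact set and any fixed neighborhood of it [24, Theorem 1.4.2]. Take such a $\chi$ with $0\le\chi\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put
$$
\chi_{-p}=\chi(2^px),\qquad\chi_j=\chi(2^{-j}x)-\chi(2^{1-j}x)\quad(-p<j\le p),\qquad\bar\chi=\sum_j\chi_j=\chi(2^{-p}x).
$$
Define $\eta_l(t)$ in the same way, keeping only the part in $t>0$ when $l>-p$. By Leibniz' rule, multiplication by these cutoffs preserves rescaled bounds of the form $C^pp^{|\alpha|}$. Analytic bounds $C^{|\alpha|+1}\alpha!$ are of this form for $|\alpha|\le p$.

### 5.2 Near–Far Structure of the Schrödinger Solution

Let Assumption 4.1 hold, and put $H=-\Delta+V_0$ and $\nu=\langle x\rangle^{-1}$. The first lemma is standard.

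**Lemma 5.4 (Kato smoothing).** *Let $d\ge3$. The spectrum of $H$ is absolutely continuous, and solutions of $\mathrm iv_t-Hv=\nu F$ satisfy*
$$
\|v\|_{L^\infty L^2}+\|\nu v\|_{L^2L^2}\le C\big(\|v(0)\|_{L^2}+\|F\|_{L^2L^2}\big)
$$
*on every interval $[0,t]$, with $C$ independent of $t$.*

**Proof.** By Kato's theory [25, 26], it suffices to bound $\nu R(\xi)\nu$ uniformly for $\operatorname{Im}\xi>0$, where $R(\xi)=(H-\xi)^{-1}$. For the free resolvent $R_0$ this bound is due to Kato and Yajima [27].

Put $\kappa=\nu^{1+\sigma/2}$ and $G_0=\kappa R_0\kappa$. By the free bound, $G_0$ is a uniform limit of spatially truncated free resolvents. It is therefore compact, norm-continuous on $\operatorname{Im}\xi\ge0$, and tends to $0$ at infinity.

A vector $\kappa v$ in the kernel of $1+G_0\kappa^{-2}V_0$ satisfies $v=-R_0(\xi)V_0v$. For $\xi>0$, Agmon's theorem gives $v\in L^2$, and $H$ has no positive eigenvalues [28, 29]. For the other $\xi\ne0$ we have $v\in H^2$, and $\xi$ is not an eigenvalue by (4.2). For $\xi=0$, Hardy's inequality gives $v\in\dot H^1$, and (4.2) applies again. In each case $v=0$.

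Thus $\kappa R\kappa=(1+G_0\kappa^{-2}V_0)^{-1}G_0$ is uniformly bounded. The identity $R=R_0-R_0V_0R_0+R_0V_0RV_0R_0$ now bounds $\nu R\nu$. ∎

For $s=(s_0,\Xi)$, with $s_0$ real and $\Xi$ a real skew-symmetric matrix, put
$$
u_s(x,t)=u\big(e^{s_0+\Xi}x,\;e^{2s_0}t\big).
$$

**Lemma 5.5 (Analyticity along rotations and dilations).** *For every $k$, the map $s\mapsto u_s(t)\in H^k(\mathbb R^d)$ extends holomorphically to complex $|s|<c$, with a bound independent of $t\ge0$. If $d\ge3$, then $\nu u$ and $\nu Su$ belong to $L^2(\mathbb R^d\times(0,\infty))$, where $S=x\cdot\nabla+2t\partial_t$.*

**Proof.** For real $s$, the function $u_s$ solves (4.1) with data $V_{0,s},V_{1,s},f_s,g_s$. These arise from the same substitution, with an extra factor $e^{2s_0}$ in the first three. They extend to bounded holomorphic functions of $|s|<c$ with values in $W^{k,\infty}$, $L^1W^{k,\infty}$, $L^1H^k$ and $H^k$, respectively. Moreover $|V_{0,s}-V_0|\le C|s|\nu^2$. Define $u_s$ as the solution with these data. Its Dyson series shows that it is holomorphic in $s$.

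Let $H_s=-\Delta+V_{0,s}$ and $v=e^{-\mathrm itH_s}v_0$. For $d\ge3$, Lemma 5.4 gives on every finite interval
$$
\|v\|_{L^\infty L^2}+\|\nu v\|_{L^2L^2}\le C\|v_0\|_{L^2}+C|s|\,\|\nu v\|_{L^2L^2}.
$$
For small $|s|$ the last term is absorbed. For $d\le2$ we have $H_s=-\Delta$. So $e^{-\mathrm itH_s}$ is uniformly bounded on $L^2$ in all cases.

It is also uniformly bounded on $H^{2k}$, because it commutes with $H_s$ and $\|v\|_{H^{2k}}\simeq\|H_s^kv\|_{L^2}+\|v\|_{L^2}$. Since $V_{1,s}$ and $f_s$ are integrable in time, Duhamel's formula and Gronwall's inequality bound $u_s$ in $L^\infty H^{2k}$. For $d\ge3$, Duhamel's formula also bounds $\nu u_s$ in $L^2L^2$. Finally $Su=\partial_{s_0}u_s|_{s=0}$, and Cauchy's estimate applies. ∎

In particular, $u$ is smooth, and $u$ and $u_t$ are bounded in every $H^k$. Rotations and dilations account for all directions tangent to the level sets of $\zeta$. In the remaining direction, (4.1) behaves like an ordinary differential equation with the two characteristic roots $0$ and $\mathrm i$.

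**Theorem 5.6 (Near–far splitting).** *Let $p\ge1$ and $|j|,|l|\le p$. On*
$$
Q_{jl}=\{2^{j-1}\le|x|\le2^{j+1},\ 2^{l-1}\le t\le2^{l+1}\}
$$
*we have $u=u_{\rm n}+e^{\mathrm i\zeta}u_{\rm f}$, with smooth functions satisfying*
$$
|x|^{|\alpha|}t^k\big(|\partial_x^\alpha\partial_t^ku_{\rm n}|+|\partial_x^\alpha\partial_t^ku_{\rm f}|\big)\le C^pp^{|\alpha|+k}\qquad(|\alpha|+k\le p). \tag{5.2}
$$

**Proof.** *Step 1: adapted coordinates.* Fix $(x_0,t_0)\in Q_{jl}$ and put $Z=\zeta(x_0,t_0)$. Let $\Xi_1,\dots,\Xi_{d-1}$ generate the unit-speed rotations of $x_0$ toward an orthonormal basis of $x_0^\perp$. Introduce coordinates $(y,s_0,\dots,s_{d-1})$ near $(1,0)$ by
$$
x=\sqrt y\,\exp\Big(s_0+\sum_{k\ge1}s_k\Xi_k\Big)x_0,\qquad t=e^{2s_0}t_0 .
$$
Then $\zeta=Zy$, $x\cdot\nabla=2y\partial_y$ and $t\partial_t=\frac12\partial_{s_0}-y\partial_y$. Multiplying (4.1) by $|x|^2/(4y^2)$ gives
$$
\partial_y^2u-\mathrm iZ\partial_yu+\frac d{2y}\partial_yu+\frac{\mathrm iZ}{2y}\partial_{s_0}u+\frac{\Delta_{\mathbb S}-|x|^2V}{4y^2}u=\frac{|x|^2f}{4y^2}, \tag{5.3}
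$$
where $\Delta_{\mathbb S}$ is the spherical Laplacian. On a fixed complex neighborhood of $(1,0)$, the function $|x|^2V=|x|^2V_0+4Zy\,tV_1$ is holomorphic and bounded by $C(1+Z)$.

If $\zeta\ge p$ throughout $Q_{jl}$, call the region *far* and put $\Lambda=Z$. Otherwise $\zeta\le64p$ throughout; call the region *near* and put $\Lambda=p$. Define
$$
\epsilon=p/\Lambda\le1,\qquad X=(\mathrm i\Lambda)^{-1}\partial_y,\qquad Y=1-X,\qquad D=p^{-1}\partial_s .
$$
We have $XY=\Lambda^{-2}(\partial_y^2-\mathrm i\Lambda\partial_y)$. In both cases, (5.3) therefore takes the form
$$
XYu=\epsilon\Big(\mu Xu+\sum_{|\gamma|\le2}\mu_\gamma D^\gamma u+F\Big). \tag{5.4}
$$
Here $\mu,\mu_\gamma,F$ are holomorphic on the fixed neighborhood, with $|\mu|+|\mu_\gamma|\le C$ and $|F|\le C4^p$.

*Step 2: a pointwise induction.* We claim that, for constants $C_1$ and $K$,
$$
|X^aY^bD^\gamma u(1,0)|\le C_14^pK^{2a+2b+|\gamma|}\epsilon^{\min(a,b)}\qquad(a+b+|\gamma|\le3p). \tag{5.5}
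$$
We use induction on $a+b$. In the new coordinates $u$ equals $u_s(\sqrt y\,x_0,t_0)$. For $a+b\le1$, the claim follows from Lemma 5.5, Sobolev embedding and Cauchy's estimate, because $|x_0|\le2^{p+1}$ and $\gamma!\le(3p)^{|\gamma|}$.

Let $a,b\ge1$, and apply $X^{a-1}Y^{b-1}D^\gamma$ to (5.4). Since $Y(\mu v)=\mu Yv-(X\mu)v$, its action on a product $\mu v$ is
$$
\sum_{k,k',\delta}(-1)^{k'}\binom{a-1}k\binom{b-1}{k'}\binom\gamma\delta\big(X^{k+k'}D^\delta\mu\big)\,X^{a-1-k}Y^{b-1-k'}D^{\gamma-\delta}v .
$$
Put $r=k+k'+|\delta|$. The product of the binomial coefficients is at most $(3p)^r/(k!\,k'!\,\delta!)$. By Cauchy's estimate, the whole factor in front of the derivative of $v$ is thus at most $C^{1+r}\epsilon^{k+k'}$.

For $v=Xu$, or $v=D^{\gamma'}u$ with $|\gamma'|\le2$, the induction hypothesis bounds that derivative by
$$
C_14^pK^{2a+2b+|\gamma|-2-r}\,\epsilon^{\min(a,b)-1-k-k'} .
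$$
Sum the geometric series and include the factor $\epsilon$ in (5.4). For large $K$, these terms contribute at most $CK^{-2}$ times the right side of (5.5). Expanding $Y=1-X$ shows that $F$ contributes at most $4^pC^{a+b+|\gamma|}\epsilon^a$. Hence, for large $K$, (5.5) holds with an extra factor $1/2$ when $a,b\ge1$.

The remaining cases with the same value of $a+b$ follow from $X^a=X^{a-1}-X^{a-1}Y$ and $Y^b=Y^{b-1}-XY^{b-1}$.

*Step 3: the splitting.* In a near region take $u_{\rm n}=u$ and $u_{\rm f}=0$. In a far region, $X=(2\mathrm i\zeta)^{-1}x\cdot\nabla$ does not depend on the base point. Using $(X+Y)^{2p}=1$, define
$$
u_{\rm n}=\sum_{k<p}\binom{2p}kX^kY^{2p-k}u,\qquad u_{\rm f}=e^{-\mathrm i\zeta}\sum_{k\ge p}\binom{2p}kX^kY^{2p-k}u .
$$
We have $p^{-1}\partial_y=\mathrm iX/\epsilon$ and $Xe^{-\mathrm i\zeta}=-e^{-\mathrm i\zeta}Y$, while $D$ commutes with $e^{-\mathrm i\zeta}$. After $r\le p$ applications of $p^{-1}\partial_y$, every term of either sum has the factor $\epsilon^{-r}$ and contains both $X$ and $Y$ at least $r$ times. Thus, in both kinds of region, (5.5) gives at $(1,0)$
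$$
|\partial_{y,s}^\alpha u_{\rm n}|+|\partial_{y,s}^\alpha u_{\rm f}|\le C^pp^{|\alpha|}\qquad(|\alpha|\le p).
$$

The Taylor polynomials of degree $p$ are therefore bounded by $C^p$ on the unit polydisc about $(1,0)$. Compose them with the inverse coordinate map, which up to a rotation is a fixed analytic function of $(x/|x_0|,t/t_0)$. The compositions have the same derivatives as $u_{\rm n}$ and $u_{\rm f}$ up to order $p$ at the base point. Cauchy's estimate now gives (5.2). ∎

Define the residual norm
$$
\|v\|_*^2=\|Pv\|_{L^2(\mathbb R^d\times(0,T))}^2+\|v(0)\|_{L^2}^2 .
$$
Since $V$ is real, the propagator is unitary, and Duhamel's formula gives
$$
\sup_{0\le t\le T}\|v(t)\|_{L^2}^2\le(1+T)\|v\|_*^2 . \tag{5.6}
$$

**Corollary 5.7.** *There is $c_1\in(0,1]$ such that the following holds when both subnetworks satisfy Theorem 5.3. For all admissible data and $1\le T\le e^{c_1L}$, there is $\mathbf c^*$ with*
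$$
\|u-v_{\mathbf c^*}\|_*^2\le CTe^{-c_1L},\qquad|\mathbf c^*|\le e^L .
$$

**Proof.** Let $u^\flat(x,t)=u(0,t)+x\cdot\nabla u(0,t)$ and
$$
u^{(p)}=\sum_j\chi_j\eta_{-p}\,g+\sum_{l>-p}\chi_{-p}\eta_l\,u^\flat+\sum_{j,l>-p}\chi_j\eta_l\,u .
$$
By Lemma 5.5, $u(0,e^{2s_0}t)$ and $\nabla u(0,e^{2s_0}t)$ are bounded and holomorphic for $|s_0|<c$. So the terms of the first two sums are $(p,B)$-blocks, with $B$ independent of $p$. By Theorem 5.6, each term of the last sum is a block plus $te^{\mathrm i\zeta}$ times the block $\chi_j\eta_lu_{\rm f}/t$.

By (4.3) and the trace theorem, $\|v\|_*+\|te^{\mathrm i\zeta}v\|_*\le C\|v\|_{\mathcal X}$. Take $p=\lfloor c_BL\rfloor$ and apply Theorem 5.3 to the $O(p^2)$ blocks. This gives $\|u^{(p)}-v_{\mathbf c^*}\|_*\le Cp^2e^{-p}$ and $|\mathbf c^*|\le e^L$.

For small $c_1$ we have $T\le2^p$. Then, on $[0,T]$,
$$
u-u^{(p)}=(1-\bar\chi)u+\bar\chi\eta_{-p}(u-g)+\chi_{-p}(1-\eta_{-p})(u-u^\flat).
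$$
We estimate the three terms in turn.

- The first has residual $(1-\bar\chi)f-2\nabla\bar\chi\cdot\nabla u-u\Delta\bar\chi$ and initial value $(1-\bar\chi)g$. Its norm is at most $C2^{-\sigma p}+Cp^22^{-p}\sqrt T$.
- The second vanishes at $t=0$ and for $t\ge2^{1-p}$. Since $\|u(t)-g\|_{L^2}\le Ct$, its residual is $O(p^2)$ in $L^2$ at each time. Its norm is at most $Cp^22^{-p/2}$.
- The third vanishes at $t=0$ and for $|x|\ge2^{1-p}$. Since $u-u^\flat$ vanishes to second order at $x=0$, its residual is $O(p^2)$ pointwise. Its norm is at most $Cp^22^{-pd/2}\sqrt T$.

Adding these bounds proves the corollary. ∎

### 5.3 Consistency of the Empirical Loss

Let $\|\cdot\|_M$ be the sampled version of $\|\cdot\|_*$, so that $\widetilde{\mathcal L}(\mathbf c)=\|u-v_{\mathbf c}\|_M^2+\lambda|\mathbf c|^2$. For fixed $v$ we have $\mathbb E\|v\|_M^2\le\|v\|_*^2$.

**Lemma 5.8 (Discrete stability).** *Fix any realization of the neurons. If $1\le T\le e^L$ and $M\ge N^4$, then with probability at least $1-Ce^{-cL}$,*
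$$
\|v_{\mathbf c}\|_*^2\le4\big(\|v_{\mathbf c}\|_M^2+\lambda|\mathbf c|^2\big)\qquad\text{for all }\mathbf c .
$$

**Proof.** Put $\mathcal Q(\mathbf c)=\mathbb E\|v_{\mathbf c}\|_M^2+\lambda|\mathbf c|^2$. By (4.3), a basis function $\Psi$ with spatial parameters $w,b$ satisfies $|\Psi|+|P\Psi|\le Ce^{3L}e^{-|wx+b|^2/2}$ for $t\le T$. The unsampled regions $t<e^{-L'}$, $|x|<e^{-L'}$ and $|x|>e^{L'}$ therefore contribute at most $CNe^{-4L}|\mathbf c|^2\le\lambda|\mathbf c|^2$ to $\|v_{\mathbf c}\|_*^2$. Thus
$$
\|v_{\mathbf c}\|_*^2+\lambda|\mathbf c|^2\le2\mathcal Q(\mathbf c). \tag{5.7}
$$

We need one elementary fact. Let $F$ be holomorphic and bounded by $B$ on a fixed neighborhood of the unit cube. Suppose that its maximum modulus $F_*$ on the cube is at least $e^{-k}B$, with $k\ge1$. A polynomial of degree $Ck$ approximates $F$ within $F_*$ in $C^1$ of the cube. Markov's polynomial inequality then gives
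$$
|\nabla F|\le Ck^2F_*\quad\text{on the cube}. \tag{5.8}
$$

Fix $(x_0,t_0)$ in the sampled region, and put $Z=\zeta(x_0,t_0)$ and
$$
Q=\{|x-x_0|_\infty\le|x_0|/(4d)\}\times[t_0/2,t_0].
$$
Then $1/\pi(x_0,t_0)\le CL^2|Q|$. If $|\operatorname{Im}x|\le\frac12|\operatorname{Re}x|$, then $\operatorname{Re}\,(wx+b)\cdot(wx+b)\ge-|b|^2$, and the same holds in $t$. Consequently
$$
Pv_{\mathbf c}=F_1+e^{\mathrm i\zeta}F_2,
$$
where $F_1,F_2$ are holomorphic and bounded by $e^{CL}|\mathbf c|$ on a fixed neighborhood of $Q$, rescaled to the unit cube. We claim that
$$
|Q|\,|Pv_{\mathbf c}(x_0,t_0)|^2\le CL^{4d+4}\Big(\int_Q|Pv_{\mathbf c}|^2+\lambda|\mathbf c|^2\Big). \tag{5.9}
$$
In each case below, (5.9) is immediate if $|Q|F_*^2\le\lambda|\mathbf c|^2$. So we may assume $F_*\ge e^{-CL}|\mathbf c|$.

*Case $Z\ge C_2L^2$.* Apply (5.8) to $F=(F_1,F_2)$ with $k=CL$. On a subcube of relative side $cL^{-2}$, the function $F$ is within $F_*/10$ of a constant vector of length $F_*$. Integration by parts in $t$ shows that the mean of $e^{\mathrm i\zeta}$ on this subcube is $O(L^2/Z)$. For large $C_2$, the mean of $|Pv_{\mathbf c}|^2$ there is therefore at least $F_*^2/4$. This gives (5.9).

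*Case $Z<C_2L^2$.* Now $F=Pv_{\mathbf c}$ is itself holomorphic and bounded by $e^{CL^2}|\mathbf c|$. By (5.8) with $k=CL^2$, we have $|F|\ge F_*/2$ on a subcube of relative side $cL^{-4}$. This again gives (5.9).

The argument of the second case also applies to $v_{\mathbf c}(\cdot,0)$. Hence $\|v_{\mathbf c}\|_M^2+\lambda|\mathbf c|^2$ is the average of $M$ independent nonnegative quadratic forms, each with mean $\mathcal Q$ and each bounded by $CL^{4d+6}\mathcal Q$. By the matrix Chernoff inequality [30], this average is at least $\mathcal Q/2$, except with probability $2N\exp(-cML^{-4d-6})$. Since $M\ge L^{4d+12}$, the lemma follows from (5.7). ∎

### 5.4 Total Error

**Lemma 5.9 (Late times).** *For $T\ge1$,*
$$
\sup_{t\ge T}\|u(t)-e^{\mathrm i(t-T)\Delta}u(T)\|_{L^2}\le CT^{-c}.
$$

**Proof.** We may assume that $T$ is large. Put $\tilde f=f+V_1u$, so that $\|\tilde f(t)\|_{L^2}\le C\langle t\rangle^{-1-\sigma}$. Its Duhamel contribution is $O(T^{-\sigma})$, which settles the case $V_0=0$. Otherwise, by Lemma 5.4 for $-\Delta$, it suffices to bound $\langle x\rangle V_0u$ in $L^2(\mathbb R^d\times(T,\infty))$.

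Let $R=T^{1/4}$ and $\omega=\langle x\rangle^{-\delta}\chi(x/R)$, where $\chi$ is a fixed cutoff as above and $0<\delta\le\sigma$. At each time, (4.2) and Hardy's inequality give, with $L^2(\mathbb R^d)$ norms,
$$
c\|\nabla(\omega u)\|^2+c\|\nu\omega u\|^2\le\operatorname{Re}\langle Hu,\omega^2u\rangle+\|u\nabla\omega\|^2 .
$$
On the right side we use
$$
|\nabla\omega|\le\delta\nu\omega+CR^{-\delta}\nu,\qquad Hu=\frac{\mathrm i}{2t}(Su-x\cdot\nabla u)-\tilde f,
$$
together with
$$
|\operatorname{Re}\langle\mathrm ix\cdot\nabla u,\omega^2u\rangle|=|\operatorname{Re}\langle\mathrm ix\cdot\nabla(\omega u),\omega u\rangle|\le CR^2\|\nabla(\omega u)\|\,\|\nu\omega u\| .
$$
For small $\delta$ and $t\ge T$, absorption gives
$$
\|\nu\omega u\|\le C\big(R^{-\delta}\|\nu u\|+R^2T^{-1}\|\nu Su\|+R\|\tilde f\|\big).
$$
By Lemma 5.5, the right side has $L^2(T,\infty)$ norm $O(T^{-\delta/4})$. Since $\langle x\rangle|V_0|\le C\nu(\omega+R^{-\delta})$, the lemma follows. ∎

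**Proof of Theorem 4.2.** Condition on neurons for which Corollary 5.7 holds. We have $\lambda|\mathbf c^*|^2\le e^{-L}$. By Markov's inequality, $\widetilde{\mathcal L}(\mathbf c^*)\le CTe^{-c_1L/2}$, except with probability $e^{-c_1L/2}$.

On the event of Lemma 5.8, the triangle inequality and the minimality of $\hat{\mathbf c}$ give
$$
\|v_{\hat{\mathbf c}}-v_{\mathbf c^*}\|_*\le2\widetilde{\mathcal L}(\hat{\mathbf c})^{1/2}+2\widetilde{\mathcal L}(\mathbf c^*)^{1/2}\le4\widetilde{\mathcal L}(\mathbf c^*)^{1/2}.
$$
Corollary 5.7 and (5.6) then yield
$$
\sup_{0\le t\le T}\|u(t)-u_N(t)\|_{L^2}^2\le CT^2e^{-c_1L/2}.
$$
This is the first estimate, for any sufficiently small $c_0\le c_1/8$. The second follows from Lemma 5.9 and the unitarity of $e^{\mathrm it\Delta}$. ∎

**Proof of Theorem 3.1.** For $v\in H^2(\Omega)$, let $\psi$ solve $\mathcal G\psi=\bar v$ with $\mathcal B\psi=0$. Then $\|\psi\|_{H^2}\le C\|v\|_{L^2}$, and Green's formula gives
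$$
\|v\|_{L^2(\Omega)}\le C\big(\|\mathcal Gv\|_{L^2(\Omega)}+\|\mathcal Bv\|_{L^2(\partial\Omega)}\big).
$$
It therefore suffices to find one trial function for which (3.2) is $O(e^{-cL})$.

By analytic elliptic regularity [31], $u$ extends analytically to a neighborhood of $\overline\Omega$. To estimate its derivatives at infinity, let $|x_0|$ be large and let $e$ be a unit vector. Choose a smooth vector field $W$ supported in $B(x_0,|x_0|/2)$, equal to $|x_0|e$ on $B(x_0,1)$, with $|W|\le|x_0|$ and $|\nabla W|\le C$.

For small real $\xi$, the function $u(x+\xi W(x))$ solves the pulled-back weak problem. The coefficients and the source of that problem are holomorphic in $|\xi|<c$, and the coefficients are within $C|\xi|$ of the original ones, uniformly in $x_0$. By the Lax–Milgram lemma, its solution is bounded and holomorphic in $\xi$ with values in $H^1(\Omega)$. Hence
$$
\|(e\cdot\nabla)^ku\|_{L^2(B(x_0,1))}\le C^{k+1}k!\,|x_0|^{-k}.
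$$
Polarization and Sobolev embedding give $|\partial^\alpha u(x_0)|\le C^{|\alpha|+1}\alpha!\,|x_0|^{-|\alpha|}$.

Cut off the analytic extension inside the obstacle, using a cutoff of order $p$ as in Section 5.1, and call the result $\tilde u$. Every $\chi_j\tilde u$ is then a $(p,B)$-block. For $p=\lfloor c_BL\rfloor$, Theorem 5.3 approximates $\bar\chi\tilde u$ in $\mathcal X$ within $(2p+1)e^{-p}$. The remainder $(1-\bar\chi)u$ vanishes near $\partial\Omega$, and its image under $\mathcal G$ is $(1-\bar\chi)f+O(p^22^{-p})$ in $L^2$. All these errors are $O(e^{-cL})$. ∎

## 6 Lower Bounds

**Theorem 6.1 (Optimality of the exponents).** *Fix $V$ as in Assumption 4.1, and let $A$ be sufficiently large. For every linear space $\mathcal V$ of dimension $N$, there are admissible $f,g$ whose solution satisfies*
$$
\inf_{v\in\mathcal V}\ \sup_{t\ge0}\|u(t)-v(t)\|_{L^2}\ge\exp\big(-CN^{1/(d+3)}\big).
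$$
*For (3.1), the corresponding bound in $L^2(\Omega)$ is $\exp(-CN^{1/(d+1)})$, over solutions with $u,f\in\mathcal A^{d/2+\sigma}$.*

**Proof.** On $\mathbb R^k$, put $\rho=\ln\langle x\rangle$ and $\omega=(x_2,\dots,x_k)/\langle x\rangle$. Let $\mathcal W_k$ consist of the functions
$$
v=e^{-\rho^2/q}\sum_{j=1}^{q^2}\ \sum_{\mathbf l\in\{1,\dots,q\}^{k-1}}c_{j\mathbf l}\exp\big(\mathrm ij\rho/q+\mathrm i\pi\sqrt k\,\mathbf l\cdot\omega\big).
$$
Within complex distance $\langle x\rangle/5$ of a real point $x$, the functions $\rho$ and $\omega$ are holomorphic and change by $O(1)$. Therefore $|v|\le e^{C_aq}|\mathbf c|\langle x\rangle^{-a}$ there, for every $a>0$.

For large $q$, the pair $(\rho,\omega)$ gives coordinates on
$$
E_k=\{x_1>0,\ q\le\rho\le(1+2\pi)q,\ |\omega|_\infty\le k^{-1/2}\},
$$
and $\mathrm dx\ge\mathrm d\rho\,\mathrm d\omega$. Orthogonality of the exponentials gives $\|v\|_{L^2(E_k)}\ge e^{-Cq}|\mathbf c|$. In particular, $\dim\mathcal W_k=q^{k+1}$.

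The space $\mathcal W_d\otimes\mathcal W_1$ of functions of $(x,t)$ has dimension $q^{d+3}$ and satisfies the same two bounds. Choose $q\simeq N^{1/(d+3)}$ with $q^{d+3}>N$. Some element $u$ with $|\mathbf c|=e^{-C_3q}$ is orthogonal to $\mathcal V$ in $L^2(E_d\times E_1)$.

For large $C_3$ and $A$, Cauchy's estimates show that $f=Pu$ and $g=u(0)$ are admissible. The distance from $u$ to $\mathcal V$ in $L^2(E_d\times E_1)$ is at least $e^{-Cq}$. Since $|E_1|\le e^{Cq}$, the first claim follows. The second is proved in the same way, using $\mathcal W_d$ alone. ∎

The next result shows that separating space from time is exponentially more expensive.

**Theorem 6.2 (Tensor-product networks).** *Under Assumption 4.1, let $f=0$, $V_1=0$ and $g\ne0$. There is $c>0$ such that, for arbitrary functions $a_k$ and $\psi_k$,*
$$
\sup_{0\le t\le T}\Big\|u(t)-\sum_{k=1}^Na_k(t)\psi_k\Big\|_{L^2}\le\frac12\|g\|_{L^2}\quad\Longrightarrow\quad N\ge cT .
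$$

**Proof.** The spectrum of $H$ is absolutely continuous. So there is $g'$ with bounded spectral density and $\|g-g'\|\le\|g\|/4$. Plancherel's theorem gives $\int_{\mathbb R}|\langle e^{-\mathrm itH}g',\psi\rangle|^2\,\mathrm dt\le C\|\psi\|^2$ for all $\psi\in L^2$.

Let $\Pi$ be the orthogonal projection onto $L^2\cap\operatorname{span}\{\psi_k\}$. Summing over an orthonormal basis of this space, we find $t\le T$ with
$$
\|\Pi u(t)\|\le\|g\|/4+(CN/T)^{1/2}.
$$
The hypothesis and conservation of mass give $\|\Pi u(t)\|\ge\|g\|/2$. ∎

This covers the single-hidden-layer space–time networks of [1], including their spatial indicator functions. It also covers every method of lines with a fixed spatial basis.

**Remark 6.3.** A trial space of polylogarithmic dimension that is chosen independently of $V$ cannot follow bound states. If $V_0$ has a bound state of energy $E<0$, then $s^2V_0(sx)$ has one of energy $s^2E$. As $s$ ranges over $[1,2]$, the corresponding solutions include $cT$ mutually orthogonal functions in $L^2(\mathbb R^d\times(0,T))$.

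## 7 Summary

Log-uniform weights remove the need to tune interfaces and parameter ranges, and one explicit phase supplies the far field of the Schrödinger equation. The resulting linear least-squares methods reach accuracy $\varepsilon$ with $O(\log^{d+1}(1/\varepsilon))$ neurons for exterior elliptic problems. They need $O(\log^{d+3}(1/\varepsilon))$ neurons for the Schrödinger equation on $\mathbb R^d\times[0,\infty)$. Both counts are optimal among linear trial spaces.

The results are asymptotic and assume exact arithmetic, and no computations are reported here. The elliptic theorem uses the exact loss. In Theorem 4.2, the number $N^4$ of collocation points has not been optimized, and the admissible horizon involves a constant that depends on the problem. Static potentials in dimensions one and two, long-range potentials and nonlinear equations are not covered. Bound states would require further subnetworks carrying computed frequencies.
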